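# Separating Hub Labelings from Contraction Hierarchies on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vertex ordering determines both a hierarchical hub labeling and a contraction hierarchy (CH). We ask whether a planar network with small labels must have some ordering with small CH search spaces, and show that it need not. There are undirected weighted planar graphs of maximum degree three, with unique shortest paths, in which one ordering makes every label polylogarithmic, while under every ordering the CH query (without stall-on-demand) scans $n^{1/2-o(1)}$ vertices for almost all pairs. The exponent $1/2$ is the largest possible on planar graphs.

## 1 Introduction

Hub labeling (HL) [8, 11] and contraction hierarchies (CH) [12] both preprocess a graph so that distance queries can be answered quickly. HL stores a set of hubs with each vertex and answers a query by intersecting two such sets. CH ranks the vertices, adds shortcuts, and searches upward from both ends. Abraham, Delling, Goldberg, and Werneck [2] showed that the two methods rest on the same object. Every vertex ordering has a minimum hierarchical labeling, and the shortcuts of its contraction hierarchy can be read off the labels. In their experiments, orderings chosen to shrink the labels also shrink the CH search spaces, and the two sizes stay within a small factor of each other.

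Theory has mostly treated the two sizes together as well. Small highway dimension bounds both [1]. On planar graphs, nested dissection gives search spaces, and hence labels, of size $O(\sqrt n)$ [4]. The matching lower bound of Rupp and Funke [17] also applies to both. The only earlier separation we know of is due to Blum and Storandt [5], who give graphs with average label size $O(1)$ and average search space $\Omega(\sqrt n)$. Their graphs contain a clique on $\Theta(\sqrt n)$ vertices, and the *largest* label is $\Omega(\sqrt n)$. They also note a linear gap on a complete graph with tied shortest paths, caused by edges whose removal changes no distance.

In this paper we ask whether small labels guarantee a good contraction hierarchy on sparse, planar networks. Suppose such a network has a hierarchical labeling in which *every* label is small. Is there an ordering, possibly a different one, whose search spaces are polynomial in the label size and $\log n$?

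The answer is no. We construct undirected weighted planar graphs of maximum degree three, with unique shortest paths, that have two properties:

- For some ordering, all labels have size $\log^{O(1)} n$ (Theorem 1).
- For every ordering, almost all search spaces have size at least $n^{1/2-O(1/\log\log n)}$, and the CH query scans that many vertices for almost all pairs (Theorem 2).

Thus knowing that the labels are polylogarithmic does not improve the exponent in the general planar bound for CH. The query we consider is the upward search of [2] with the usual stopping rule. We do not analyze further pruning such as stall-on-demand. The result is asymptotic, and we have not optimized the (large) power of $\log n$.

Our graph comes from an arrangement of polylogarithmically many families of curves, where curves of different families cross once. Labels are small because every pair of cells either lies between two consecutive curves or has a hub determined by just two families. A CH search, however, can switch families again and again. We perturb the curves at all scales so that different sequences of switches rarely end in the same place, whatever the ordering.

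The rest of the paper proceeds as follows. Section 2 gives definitions and treats the easier nonplanar case. Section 3 constructs the perturbations, and Section 4 turns them into a planar graph. Section 5 builds the labels, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Preliminaries

Graphs are undirected and connected, with $n$ vertices and positive edge lengths. Logarithms are binary. The *interval* $I(s,t)$ is the set of vertices on shortest $s$–$t$ paths. A vertex set $X$ is *convex* if $I(s,t)\subseteq X$ for all $s,t\in X$. Given an ordering with rank function $r$, we write $\mathrm{top}(X)$ for the highest-ranked vertex of $X$.

A *hub labeling* assigns a vertex set $L(v)$ to each $v$ so that $L(s)\cap L(t)$ meets $I(s,t)$ for all $s,t$. It is *hierarchical* if, for some ordering, no hub of any vertex $v$ ranks below $v$. The *canonical labeling* of an ordering puts $w$ in $L(v)$ exactly when $w=\mathrm{top}(I(v,w))$. It is the minimum hierarchical labeling for that ordering (see [2], and [3] for graphs with ties).

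For a given ordering, CH preprocessing adds shortcuts to $G$ to obtain a graph $G^+$ with the same distances. Any two vertices are joined in $G^+$ by a shortest path whose ranks first increase and then decrease [12]. We use no other property of $G^+$. A path is *upward* if its ranks increase. The *search space* of $s$ is the set of vertices reachable from $s$ by upward paths.

The *CH query* runs Dijkstra's algorithm from $s$ and from $t$ along upward edges. A search stops when its queue is empty or its smallest key is at least the length of the best $s$–$t$ path found. It therefore scans every vertex that has an upward path from $s$ shorter than $\mathrm{dist}(s,t)$.

**Lemma 1.** *Let $X$ be convex, $v\in X$, and $w=\mathrm{top}(X)$. Then $w$ is in the canonical label of $v$, and $G^+$ has an upward $v$–$w$ path of length $\mathrm{dist}(v,w)$.*

*Proof.* Since $I(v,w)\subseteq X$, we have $w=\mathrm{top}(I(v,w))$. A shortest $v$–$w$ path in $G^+$ stays in $I(v,w)$. If its ranks first increase and then decrease, its peak must be $w$. □

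**Nonplanar Graphs.** Without planarity, a gap follows quickly from a theorem of Bollobás and Brightwell [6]. Their theorem implies that, with high probability, the random graph with edge probability $\log^2 n/n$ has the following property: under every ordering, all but $o(n^2)$ pairs of vertices are joined by an upward path. Give its edges length 3, and join a new vertex to all others by edges of length 2. Shortest paths are then unique. With the new vertex on top, the canonical label of $v$ contains only $v$ and neighbors of $v$, so all labels have size $O(\log^2 n)$. Yet the average search space is $\Omega(n)$ for every ordering. This example places an apex over an expander, and planar graphs require a different idea.

## 3 Random Monotone Maps

Throughout, $\lambda$ is a sufficiently large integer, and
$$d=\lambda^{18},\qquad \Delta=2^{\lambda+4}.$$

For every *epoch* $e\in\mathbb Z$, *family* $i\in\{1,\dots,d\}$, and *scale* $a\in\{1,\dots,\lambda\}$, we choose a random function $\nu^a_{e,i}:\mathbb R\to\mathbb R$. Its values at the multiples of $4\lambda2^a$, its *knots*, are uniform in $[-2^a,2^a]$. All knot values are independent, and the function is linear between consecutive knots. We set
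$$\psi_{e,i}(x)=x+ie\Delta+\sum_{a=1}^{\lambda}\nu^a_{e,i}(x).$$
The last sum, the *noise*, has absolute value less than $\Delta/8$ and is $\frac12$-Lipschitz. Hence $\psi_{e,i}$ is increasing, with slopes in $[\frac12,\frac32]$.

A *port* is a pair $u=(e,x)$ of integers, its epoch and its *position*. We write $\psi_i(u)=\psi_{e,i}(x)$. Let $U$ be the set of ports with $|e|,|x|\le 2^{3\lambda}$. A *collision* of $W\subseteq U$ is a pair $(u,i)$ with $u\in W$ such that $|\psi_i(u)-\psi_i(u')|\le4$ for some $u'\in W$ of a different epoch.

**Lemma 2.** *With probability $1-o(1)$, every $W\subseteq U$ with $|W|\le 2^\lambda/\lambda^3$ has at most $d|W|/(2\lambda^2)$ collisions.*

The lemma is an expansion property of monotone maps, related to the monotone expanders of [7, 9], but with far more epochs than families. A direct union bound fails because nearby ports have strongly correlated values. We instead handle one scale at a time, and thin out the sets to match the randomness available at that scale. Combining chaining with subsampling is a known technique (see, e.g., [16]).

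*Proof.* Call a pair $(A,B)$ of subsets of $U$ *separated* if no epoch occurs in both.

For $0\le a\le\lambda$ and a real number $c$, let $\pi_a(u,i,c)$ be the probability that $|\psi_i(u)-c|\le4$ when the noise of scales at most $a$ is resampled and the rest is kept. Thus $\pi_0$ is an indicator. At scale $a\ge1$, one knot enters $\psi_i(u)$ with coefficient at least $\frac12$, so its contribution is uniform on an interval of length at least $2^a$. Hence $\pi_a\le 8/2^a$ for all $a$. For $0<\rho\le1$, define
$$F_a(A,B,\rho)=\sum_{u\in A}\sum_{i=1}^d\min\Big\{1,\ \frac1\rho\sum_{u'\in B}\pi_a\big(u,i,\psi_i(u')\big)\Big\}.$$
Let $\gamma=\lambda^{-4}$ and $\rho_a=\min\{1,\,16/(\gamma^22^a)\}$.

*Sparse sets.* Call $A$ *$a$-sparse* if all its positions are congruent modulo $8\lambda2^a$. We claim that, with probability $1-o(1)$, for all $a\ge1$ and all separated $(A,B)$ with $A$ $a$-sparse,
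$$F_{a-1}(A,B,\rho_a)\le F_a(A,B,\rho_a)+\eta,\qquad \eta=\gamma d|A|+\lambda(|A|+|B|)/\gamma.\tag{1}$$

Fix $a$, $A\neq\emptyset$, and $B$. Condition on all knot values except those of scale $a$ in the epochs of $A$. This determines $F_a(A,B,\rho_a)$ and every $\psi_i(u')$ with $u'\in B$. Each of the $d|A|$ terms of $F_{a-1}(A,B,\rho_a)$ now depends on two knots. By sparseness these pairs of knots are disjoint, so the terms are independent. They lie in $[0,1]$.

Averaging $\pi_{a-1}$ over scale $a$ gives $\pi_a$. Since $\min\{1,\cdot\}$ is concave, the conditional mean of the sum is at most $F_a(A,B,\rho_a)$. We have $\eta^2\ge4d|A|\lambda(|A|+|B|)$, so by Hoeffding's inequality [13], (1) fails with probability at most
$$\exp\big(-2\eta^2/(d|A|)\big)\le \exp\big(-8\lambda(|A|+|B|)\big).$$
There are at most $(2|U|)^k\le \exp(5\lambda k)$ pairs with $|A|+|B|=k$. Summing over $k\ge1$ and $a$ proves the claim. From now on, fix noise for which the claim holds.

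*Arbitrary sets.* Let $(A,B)$ be any separated pair and fix $a\ge1$. Let $B'$ contain each element of $B$ independently with probability $\rho_a$. Split $A$ into at most $8\lambda2^a$ sets that are $a$-sparse. Adding (1) over these sets gives
$$F_{a-1}(A,B',\rho_a)\le F_a(A,B',\rho_a)+\gamma d|A|+\lambda\big(|A|+8\lambda2^a|B'|\big)/\gamma.\tag{2}$$

We take expectations over $B'$. By concavity, $\mathrm E\,F_a(A,B',\rho_a)\le F_a(A,B,1)$. For the left side we claim
$$\mathrm E\,F_{a-1}(A,B',\rho_a)\ge F_{a-1}(A,B,1)-\gamma d|A|.$$
This is trivial if $\rho_a=1$. Otherwise $\pi_{a-1}\le\gamma^2\rho_a$. Consider one term $\min\{1,Y\}$, and let $\mu=\mathrm E\,Y$. The corresponding term of $F_{a-1}(A,B,1)$ is $\min\{1,\mu\}$, and $\mathrm{Var}\,Y\le\gamma^2\mu$. If $\mu\le1$, then $\mathrm E|Y-\mu|\le\gamma$. If $\mu>1$, then $Y\ge Y/\mu$ and $\mathrm E|Y/\mu-1|\le\gamma$. In both cases the term loses at most $\gamma$ in expectation, as claimed.

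Since $8\lambda2^a\rho_a\le128\lambda/\gamma^2$, inequality (2) now yields
$$F_{a-1}(A,B,1)\le F_a(A,B,1)+2\gamma d|A|+128\lambda^2(|A|+|B|)/\gamma^3.\tag{3}$$

*Counting collisions.* Given $W$, assign each epoch at random to one of two sides. This splits $W$ into a separated pair $(A,B)$, and each collision of $W$ is counted by $F_0(A,B,1)$ with probability at least $\frac14$. Fix a split that counts at least a quarter of the collisions. We have $F_\lambda(A,B,1)\le8d|A||B|/2^\lambda\le8d|W|/\lambda^3$. Summing (3) over the $\lambda$ scales gives
$$F_0(A,B,1)\le\big(8d/\lambda^3+2d/\lambda^3+128\lambda^{15}\big)|W|=138\,d|W|/\lambda^3.$$
For large $\lambda$, four times this bound is at most $d|W|/(2\lambda^2)$. □

We fix maps that satisfy Lemma 2 and are *generic*: for no $e$ and real $x$ are two of the values $\psi_{e,1}(x),\dots,\psi_{e,d}(x)$ integers. Genericity has probability one, because $\psi_{e,j}(\psi_{e,i}^{-1}(k))$ has a continuous distribution whenever $i\ne j$.

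## 4 The Arrangement

We now interpolate between consecutive epochs to obtain $d$ functions on the plane. *Slab* $e$ is the set $[e,e+1]\times\mathbb R$. Let $R=(d+1)\Delta$. For a point $p=(e+\tau,z)$ of slab $e$, define *local coordinates* $x=z-\tau R$ and $y=z-(1-\tau)R$, and let
$$\varphi_i(p)=\max\{\psi_{e,i}(x),\ \psi_{e+1,i}(y)\}.\tag{4}$$
The first term is larger at $\tau=0$, and the second at $\tau=1$. Adjacent slabs therefore agree that $\varphi_i(e,z)=\psi_{e,i}(z)$.

Each $\varphi_i$ is continuous and piecewise linear, and it increases along vertical lines with slopes in $[\frac12,\frac32]$. Its level sets are thus graphs of continuous functions of the abscissa. For an integer $k$, *curve* $(i,k)$ is the level set $\varphi_i=k$.

**Lemma 3.** *Let $i\ne j$.*

*(a) In slab $e$, the difference $\varphi_j-\varphi_i$ is within $\Delta/4$ of the interval with endpoints $(j-i)e\Delta$ and $(j-i)(e+1)\Delta$.*

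*(b) Along a level set of $\varphi_i$, from left to right, $\varphi_j$ is nondecreasing if $j>i$ and nonincreasing if $j<i$, and it takes every real value. Two curves of different families meet in exactly one point and cross there.*

*(c) For any points $p,p'$, the signs of $\varphi_1(p')-\varphi_1(p),\dots,\varphi_d(p')-\varphi_d(p)$ form a monotone sequence.*

*Proof.* Follow the level set $\varphi_i=c$ through slab $e$. Let $x_0=\psi_{e,i}^{-1}(c)$ and $y_0=\psi_{e+1,i}^{-1}(c)$. First $x=x_0$ while $y$ increases to $y_0$. Then $y=y_0$ while $x$ decreases from $x_0$.

Let $\alpha=\psi_{e,j}(x_0)$ and $\beta=\psi_{e+1,j}(y_0)$. By (4), $\varphi_j$ rises from $\alpha$ to $\max\{\alpha,\beta\}$ and then falls to $\beta$. It therefore moves monotonically from $\alpha$ to $\beta$, and it can pause only at these two values. By the bound on the noise, $\alpha-c$ is within $\Delta/4$ of $(j-i)e\Delta$, and $\beta-c$ is within $\Delta/4$ of $(j-i)(e+1)\Delta$. This proves (a) and the first part of (b). If $c$ is an integer, then $\alpha$ and $\beta$ are not, so $\varphi_j$ passes through each integer at a single point. This proves the rest of (b).

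For (c), assume by symmetry that $p'$ is not to the left of $p$, and let $i<j$. Follow the level set of $\varphi_i$ from $p$ to the point $p''$ on the vertical line through $p'$. By (b), $\varphi_j(p'')\ge\varphi_j(p)$. If $\varphi_i(p')\ge\varphi_i(p)$, then $p'$ is at or above $p''$, so $\varphi_j(p')\ge\varphi_j(p)$. The same implication holds with strict inequalities. □

**The Cell Graph.** A *cell* is a nonempty set $\{p: v_i<\varphi_i(p)<v_i+1\text{ for all }i\}$ with $v\in\mathbb Z^d$. We identify it with the vector $v$. Let
$$m=\lceil\lambda/\log\lambda\rceil,\qquad T=2^{20m}d^6,\qquad N=d^5T\Delta=2^{\lambda+O(\lambda/\log\lambda)}.$$
Let $V$ be the set of cells with $0\le v_i<N$ for all $i$. The graph $H$ on $V$ has a unit-length edge between any two cells that share a boundary arc. A *box* is the set of cells of $V$ whose coordinates lie in given intervals.

The next lemma is a version of a standard fact about pseudoline arrangements [10].

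**Lemma 4.** *$H$ is planar and has maximum degree at most $2d$. Its distances are $\mathrm{dist}(v,w)=\|v-w\|_1$. Consequently $I(v,w)$ is the smallest box containing $v$ and $w$, and every box is convex.*

*Proof.* For integers $k_i<k_i'$, consider the open set $\Omega=\{p:k_i<\varphi_i(p)<k'_i\text{ for all }i\}$. A vertical line meets $\Omega$ in an interval. This interval is nonempty exactly when every curve $(i,k_i)$ is below every curve $(j,k'_j)$ on that line. By Lemma 3(b), each such condition holds on a half-line of abscissas or everywhere. So $\Omega$ projects onto an interval and is connected.

In particular, cells are connected, and $H$ is planar. The set $\Omega$ stays connected when we delete the finitely many crossing points in it, so every box induces a connected subgraph.

Adjacent cells differ by one in a single coordinate. This gives the degree bound and $\mathrm{dist}(v,w)\ge\|v-w\|_1$. If $v\neq w$, then $v$ has a neighbor in the smallest box containing both, and that neighbor is closer to $w$ in the $\ell_1$ norm. Equality follows by induction. □

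By Lemma 3(a), cells are bounded. At the left end of a cell, one of its lower curves meets one of its upper curves. We call this crossing point the *corner* of the cell. At most $d$ curves pass through a point, so a point is the corner of at most $2d$ cells.

**Lemma 5.** *A box whose defining intervals each contain at most $b$ integers has $O(d^3b^2)$ cells. Moreover, $N^2/2\le|V|=O(d^3N^2)$.*

*Proof.* The corners of the cells in the box are crossings among at most $d(b+1)$ curves. This gives both upper bounds.

For the lower bound, take integers $k,k'\in[3d\Delta,N-3d\Delta]$. By Lemma 3(b), some point has $\varphi_1=k+\frac12$ and $\varphi_d=k'+\frac12$. By Lemma 3(a), every $\varphi_j$ at this point is within $2d\Delta$ of a convex combination of these two values. Hence a nearby cell belongs to $V$ and has $v_1=k$ and $v_d=k'$. Thus $|V|\ge(N-6d\Delta)^2\ge N^2/2$. □

## 5 Building the Labels

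We first find a general hub labeling of $H$ and then make it hierarchical. The *strip* $(i,k)$ is the box of all cells with $v_i=k$. Within strips we use separators, as in [11]. For the remaining pairs we use dyadic rounding, in the spirit of the grid example of [14].

**Lemma 6.** *$H$ has a hub labeling with maximum label size $O(d^2\lambda)$.*

*Proof.* First consider pairs in a common strip. A vertical line meets the region $k<\varphi_i<k+1$ in an open interval of length at most 2, along which each $\varphi_j$ changes by at most 3. The line therefore meets at most $3d$ cells of the strip.

Given a set of cells of the strip, choose a vertical line with at most half of them entirely on each side. Make the cells of the set that meet the line hubs of the whole set, and recurse on the two sides, which are not adjacent. A shortest path between two cells of the strip stays in the strip. The first separator it meets provides a common hub of its ends. Each cell lies in $d$ strips, so it receives $O(d^2\log|V|)=O(d^2\lambda)$ hubs.

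For the remaining pairs, assign to each crossing point a fixed cell that has this point on its boundary. For an integer $c$, let
$$K(c)=\big\{2^h\lfloor c/2^h\rfloor,\ 2^h(\lfloor c/2^h\rfloor+1)\ :\ 0\le h\le\log N\big\}.$$
Consider each pair $(i,j)$ among $(1,2),\dots,(d-1,d),(1,d)$, each $k\in K(v_i)$, and each $k'\in K(v_j)$. Add to $L(v)$ the cell assigned to the crossing of curves $(i,k)$ and $(j,k')$, if that cell is in $V$. This adds $O(d\lambda^2)$ hubs.

Suppose $v_i\ne w_i$ for all $i$, and pick points $p\in v$ and $p'\in w$. Among the integers in $(\min\{v_i,w_i\},\max\{v_i,w_i\}]$, let $k_i$ be the one divisible by the largest power of two. It is the only multiple of that power in this range, so $k_i\in K(v_i)\cap K(w_i)$. It also lies strictly between $\varphi_i(p)$ and $\varphi_i(p')$.

The sign sequence of $(p,p')$ in Lemma 3(c) has no zeros. If it is constant, let $(i,j)=(1,d)$. Otherwise let $i$ and $j=i+1$ be the positions where it changes. In either case, it is the only monotone sign sequence with its entries at $i$ and $j$.

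Let $q$ be the crossing of curves $(i,k_i)$ and $(j,k_j)$. The sign sequences of $(p,q)$ and $(q,p')$ agree with that of $(p,p')$ at $i$ and $j$, and hence everywhere. So each of the $d$ functions has its value at $q$ strictly between its values at $p$ and $p'$. By Lemma 4, the cell assigned to $q$ lies in $I(v,w)$. It belongs to both labels. □

To obtain a hierarchy, we apply the smallest-last ordering of Matula and Beck [15] to the hub relation.

**Lemma 7.** *If a graph has a hub labeling $L$ with maximum label size $M$, then some ordering has canonical labels of size at most $M^2$.*

*Proof.* Repeatedly remove a vertex that belongs to at most $M$ labels of the remaining vertices, and give it the lowest unused rank. Such a vertex exists by averaging.

Suppose $w=\mathrm{top}(I(v,w))$, and take $x\in L(v)\cap L(w)\cap I(v,w)$. Given $v$, there are at most $M$ choices for $x$. Given $x$, there are at most $M$ choices for $w$, since $x\in L(w)$ and $r(w)\ge r(x)$. □

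**The Final Graph.** It remains to break ties and reduce degrees. Let $r_0$ be the ordering of $H$ given by Lemmas 6 and 7. Give each edge $\{v,w\}$ length $1-\varepsilon(2^{r_0(v)}+2^{r_0(w)})$ for a sufficiently small $\varepsilon>0$. A shortest $v$–$w$ path is now a shortest path of $H$ that maximizes the sum of $2^{r_0(x)}$ over its vertices $x$. This path is unique, because the sum determines its vertex set. It passes through the top vertex of the old interval $I(v,w)$, so the canonical labels of $r_0$ do not change.

Next, replace each cell by a path on $2d$ vertices, and attach its edges to distinct vertices of this path in their cyclic order. Give the new edges a sufficiently small positive length, and call the result $G$. Every vertex of $G$ belongs to one cell.

A shortest path of $G$ follows the unique shortest path between the two cells, and its route inside each cell is forced. So shortest paths in $G$ are unique, and the vertices belonging to any box form a convex set. Distances in $G$ differ by less than one from the $\ell_1$ distances of the corresponding cells.

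**Theorem 1.** *The undirected weighted graph $G$ is planar, has maximum degree three and unique shortest paths, and has $n=2^{2\lambda+O(\lambda/\log\lambda)}$ vertices. It has a hierarchical labeling with maximum label size $O(\log^{92}n)$.*

*Proof.* We have $n=2d|V|$, so the size follows from Lemma 5. Order the vertices by the $r_0$-rank of their cells, breaking ties arbitrarily. If $w$ is in the canonical label of $v$, then the cell of $w$ is in the canonical label of the cell of $v$. Labels therefore have size $2d\cdot O(d^4\lambda^2)=O(\lambda^{92})$. □

## 6 Search Spaces

Fix an arbitrary ordering of $G$. For a box $X$, we write $\mathrm{top}(X)$ for the highest vertex of $G$ whose cell is in $X$. We describe upward walks that move along a strip and then switch to a strip of another family. We show that few such walks get stuck, and then use Lemma 2 to show that they spread out.

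**Ports of a Cell.** In each cell $v\in V$, fix a point in the interior of some slab $e$, with local coordinates $x,y$. Family $i$ *uses* the port $(e,\lfloor x\rfloor)$ at $v$ if the first term of (4) is larger at this point. Otherwise it uses $(e+1,\lfloor y\rfloor)$.

The difference $\psi_{e+1,i}(y)-\psi_{e,i}(x)$ grows by at least $\Delta/2$ when $i$ increases by one. So the families using a given port at $v$ form a prefix or a suffix of $1,\dots,d$. If $i$ uses $u$ at $v$, the slope bound gives
$$|\psi_i(u)-v_i|<2.\tag{5}$$

**Segments.** For $i<d$, the *segment* $(i,k,h)$ is the box
$$\{v\in V:\ v_i=k,\ \ h\Delta\le v_{i+1}-k<(h+1)\Delta\}.$$
We consider only nonempty segments. By Lemma 3(a), the cells of this segment lie within slabs $h-1$, $h$, and $h+1$. Hence
$$\text{every port used at a cell of segment }(i,k,h)\text{ has epoch in }[h-1,h+2].\tag{6}$$
By (5) and (6), all used ports have epochs $O(N/\Delta)$ and positions $O(dN)$ in absolute value, so they belong to $U$.

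A *run* consists of all segments with given values of $i$, $k$, and $\lfloor h/T\rfloor$. There are $O(dN\cdot N/(T\Delta))=O(d^6N)$ runs.

**Lemma 8.** *A segment has $O(d^4\Delta)$ cells. Two cells in the same run are at distance $O(d^2T\Delta)$.*

*Proof.* Let $q$ be the corner of a cell of segment $(i,k,h)$, and say $q$ is the crossing of curves $(j,c)$ and $(j',c')$. Let $q'$ be the point of curve $(i,k)$ on the vertical line through $q$. Then $|\varphi_j(q')-c|\le3$ and $|\varphi_{j'}(q')-c'|\le3$.

As curve $(i,k)$ passes through three slabs, $\varphi_j$ and $\varphi_{j'}$ are monotone and change by $O(d\Delta)$, by Lemma 3. So the pair $(\lfloor\varphi_j\rfloor,\lfloor\varphi_{j'}\rfloor)$ takes $O(d\Delta)$ values there. This leaves $O(d\Delta)$ choices of $(c,c')$ for each $(j,j')$. There are thus $O(d^3\Delta)$ corners and $O(d^4\Delta)$ cells.

Two cells of a run agree in coordinate $i$ and lie $O(T)$ slabs apart. By Lemma 3(a), they differ by $O(dT\Delta)$ in each coordinate. □

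**Moves.** Arrange the segments of each run in a Cartesian tree [18]. The root is the segment with the highest top vertex. Its two subtrees are built recursively from the segments with smaller and with larger $h$. The union of the segments in any subtree is a box.

A segment is *stuck* if it has fewer than seven proper ancestors. Each run has fewer than $2^7$ stuck segments. If $\sigma=(i,k,h)$ is not stuck, then one of its seven nearest proper ancestors $(i,k,h')$ satisfies $|h-h'|\ge4$. Fix such an ancestor and call it $\mathrm{next}(\sigma)$. Each segment has fewer than $2^8$ preimages under $\mathrm{next}$.

Let $g(\sigma)=\mathrm{top}(\mathrm{next}(\sigma))$. This is the top vertex of the subtree rooted at $\mathrm{next}(\sigma)$, and that subtree contains $\sigma$. By Lemmas 1 and 8,
$$\text{every vertex of }\sigma\text{ has an upward path to }g(\sigma)\text{ of length }O(d^2T\Delta).\tag{7}$$

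Let $v$ be the cell of $g(\sigma)$, and let $u(\sigma)$ be the port that family $i$ uses at $v$. Put $D=d/\lambda$. The *successors* of $\sigma$ are the segments containing $v$ whose family $j$ satisfies $0<|j-i|\le D$ and also uses $u(\sigma)$ at $v$. Different successors have different families. If $D<i<d-D$, then $\sigma$ has at least $D$ successors, by the prefix-or-suffix property. Stuck segments have no successors.

**Lemma 9.** *Every segment is a successor of at most $2^{18}D$ segments.*

*Proof.* Suppose a given segment is a successor of $\sigma$. There are at most $2D$ choices for the family $i$ of $\sigma$. By (6), the epoch of $u(\sigma)$ has at most 4 possible values. By (5) and the slope bound, its position then has at most 8. Given $i$ and $u(\sigma)$, (5) leaves at most 4 choices for the second index of $\mathrm{next}(\sigma)$, and (6) leaves at most 4 for the third. Finally, $\mathrm{next}(\sigma)$ leaves fewer than $2^8$ choices for $\sigma$. □

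**Theorem 2.** *For every ordering of $G$, all but an $o(1)$ fraction of the vertices have search spaces of size at least $n^{1/2-O(1/\log\log n)}$. For all but an $o(1)$ fraction of the pairs $(s,t)$, the CH query of Section 2 scans at least that many vertices. The bounds are uniform over orderings.*

*Proof.* Let $B_0$ be the set of stuck segments. Let $B_{a+1}$ consist of $B_0$ and all segments with at least $D/2$ successors in $B_a$. These sets form an increasing sequence. By Lemma 9,
$$|B_{a+1}|\le|B_0|+2^{19}|B_a|\le2^{20}|B_a|.$$
Hence $|B_m|=O(2^{20m}d^6N)=O(TN)$. By Lemma 8, the segments of $B_m$ contain $O(d^4\Delta TN)=O(N^2/d)$ cells in total. By Lemma 5, this is an $O(1/d)$ fraction of all cells.

Let $s$ be a vertex outside these cells, and let $\sigma_0$ be its segment of family $\lfloor d/2\rfloor$. Put $\Sigma_0=\{\sigma_0\}$. For $0\le a<m$, let $\Sigma_{a+1}$ consist of $\Sigma_a$ and all successors of its members that are not in $B_{m-a-1}$.

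By induction, $\Sigma_a$ is disjoint from $B_{m-a}$, so none of its members is stuck. Their families are within $mD=o(d)$ of $\lfloor d/2\rfloor$, so each has at least $D$ successors. A successor of $\sigma$ contains the vertex $g(\sigma)$. Applying (7) repeatedly, we see that $s$ has an upward path of length $O(md^2T\Delta)$ to $g(\sigma)$ for every $\sigma\in\Sigma_m$.

To count these vertices, let $W_a=\{u(\sigma):\sigma\in\Sigma_a\}$. Take $a<m$ and $u\in W_a$, and choose $\sigma\in\Sigma_a$ with $u(\sigma)=u$. Since $\sigma\notin B_{m-a}$, at least $D/2$ of its successors are in $\Sigma_{a+1}$. Let $\sigma'$ be one of them, of family $j$.

Family $j$ uses $u$ at a cell of $\sigma'$, and it uses $u(\sigma')$ at a cell of $\mathrm{next}(\sigma')$. These two segments lie in the same strip, so (5) gives $|\psi_j(u)-\psi_j(u(\sigma'))|<4$. Their third indices differ by at least 4, so by (6) the two ports have different epochs. Both ports are in $W_{a+1}$. Therefore $(u,j)$ is a collision of $W_{a+1}$, and $W_{a+1}$ has at least $\frac D2|W_a|$ collisions.

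Suppose $|W_m|\le2^\lambda/\lambda^3$. Then Lemma 2 applies to every $W_{a+1}$ and gives
$$\frac d{2\lambda}|W_a|\le\frac d{2\lambda^2}|W_{a+1}|.$$
Thus $|W_m|\ge\lambda^m\ge2^\lambda$, a contradiction. So $|W_m|>2^\lambda/\lambda^3$. At most two ports are used at any cell, so the number of distinct vertices $g(\sigma)$ is at least
$$2^{\lambda-1}/\lambda^3=n^{1/2-O(1/\log\log n)}.$$
This proves the bound on search spaces.

For large $\lambda$, all these vertices have upward paths from $s$ shorter than $d^3T\Delta$. The query scans all of them unless $\mathrm{dist}(s,t)<d^3T\Delta$. By Lemma 5, such targets $t$ lie in $O(d^9T^2\Delta^2)=O(N^2/d)$ cells, again an $O(1/d)$ fraction. □

**Unit Lengths.** The lengths in $G$ need high precision, but they serve only to break ties and reduce degrees. The proof of Theorem 2 applies unchanged to $H$, with one vertex per cell. Together with Lemmas 6 and 7, it gives the same separation on unweighted planar graphs of polylogarithmic degree, in which shortest paths are not unique.

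**Transitive Labelings.** In [2], a labeling is called hierarchical when its hub relation is a partial order. This is normally read as acyclicity, as we have done. If the relation is also required to be transitive, then $L(s)$ contains every vertex reachable from $s$ through a chain of canonical hubs, for any ordering that extends the relation. By Lemma 1, this includes every $g(\sigma)$ above. So on $G$, acyclic labels can be polylogarithmic, while labels that are both acyclic and transitive have average size at least $n^{1/2-o(1)}$.

## 7 Conclusion

The close agreement between label sizes and CH search spaces seen in practice does not follow from planarity, bounded degree, and small labels. Under these three assumptions, the worst-case search space of the best ordering is $n^{1/2-o(1)}$, the same exponent as for all planar graphs.

Several questions remain. Our lower bound counts vertices reached by upward paths that need not be shortest paths. Stall-on-demand [12] prunes some such vertices, and we do not know whether it closes the gap. It would also be interesting to obtain the separation with labels of size $O(\log n)$, to raise the lower bound to $\Omega(\sqrt n)$, or to find an explicit construction.
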